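\documentclass{article}
\usepackage[total={6in,8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\varepsilon}

\title{How Fast Does It Learn?\\ Sharp Rates for Linear SVM with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, the worst-case learning rate of the support vector machine with $N$ random features and $m$ samples, under Massart noise and with the Bayes classifier in the RKHS. If the kernel eigenvalues decay as $i^{-c}$, the rate is $m^{-1+1/(2c)}+N^{-c/2}$ for bounded optimized features and $m^{-1+1/(2c)}+N^{-1/2}$ for general bounded features. For every $c>1$ this improves the rate $m^{-c/(c+2)}$ of Sun, Gilbert and Tewari, and also the rate $m^{-c/(c+1)}$ known for the exact kernel machine. For separated classes we show that ordinary random Fourier features can replace optimized ones. Finally, after a polynomial-time relabeling of the sample, $O(\ln m)$ ordinary features give the rate $O(\ln m/m)$ in the realizable case, whatever the spectrum.
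\end{abstract}

\section{Introduction}

A kernel support vector machine (KSVM) trained on $m$ points works with an $m\times m$ matrix, which limits the size of the problems it can handle. Rahimi and Recht \cite{RR08} proposed to sample $N$ coordinates of a feature map and train a linear machine on them. We call the result RFSVM. The basic theoretical question is how its classification error depends on $m$ and $N$.

The first guarantees had order $m^{-1/2}+N^{-1/2}$ \cite{RR09}. Bach \cite{Bach} showed that the second term can be reduced by sampling from an optimized distribution. Sun, Gilbert and Tewari \cite{SGT} then obtained fast rates under Massart's noise condition. When the Bayes classifier lies in the reproducing kernel Hilbert space (RKHS) and the eigenvalues decay as $i^{-c}$, their main theorem gives $\tilde O(m^{-c/(c+2)})$.\footnote{The notation $\tilde O$ hides logarithmic factors. The introduction of \cite{SGT} displays the exponent $c/(c+1)$, while their Theorem 1 states and proves $c/(c+2)$. We improve on both.} For separated classes they obtain, up to $\ln\ln m$ factors, the rate $\ln^{2d+1}(m)/m$ with $\ln^{2d}m$ features in dimension $d$. Both theorems need optimized features.

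Li \cite{Li} later bounded the estimation error of RFSVM by
\begin{equation}\label{eq:local}
\min_h\Big\{\frac hm+\Big(\frac1m\sum_{i>h}\lambda_i\Big)^{1/2}\Big\},
\end{equation}
where the $\lambda_i$ are eigenvalues of the normalized Gram matrix. For decay $i^{-c}$ this has order $m^{-c/(c+1)}$. The same exponent appears for KSVM \cite{BBM,SC} and for its Nystr\"om approximation \cite{DDMR}, and it is the best we know of in this setting. The sharp theory of random features for the squared loss \cite{RudiR,Wang} does not cover the hinge loss. Exponential rates are known for smooth losses whose minimizer lies in the RKHS \cite{YNS}, and for the hinge loss when every small ball in the support has enough mass \cite{CV}. Such rates cannot hold uniformly over the distributions considered here, since a point of mass $1/m$ is missed by the sample with constant probability.

We show that \eqref{eq:local} is not the true rate, and we find the true one. There are four contributions.
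\begin{enumerate}
\item In the realizable case, the estimation error of RFSVM is governed by the \emph{square root} of the degrees of freedom, divided by $m$. This gives $\tilde O(m^{-1+1/(2c)})$ for polynomial decay. To our knowledge the bound is new for KSVM as well.
\item We prove lower bounds with matching exponents in $m$ and $N$. They hold for all regularization parameters at once. They also confirm the conjecture of \cite{SGT} that $\ep^{-2}$ general features are needed for accuracy $\ep$.
\item For separated classes, $O(\ln^d m\ln\ln m)$ ordinary Gaussian Fourier features give the rate $O(\ln^{d+1}(m)/m)$. Neither optimized features nor a density is needed.
\item If the sample is first relabeled by a convex procedure, $O(\ln m)$ general features give the rate $O(\ln m/m)$ in the realizable case, with no spectral assumption.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. The proofs are in the appendices. The main step replaces local Rademacher complexity by a feasible point of the dual SVM problem. We put weights on the correctly labeled points so that their feature vectors almost cancel those of the mislabeled points. Massart's condition lets these weights stay below one, and the unused weight controls the number of errors. Dual certificates are a standard tool in $\ell^1$ error correction \cite{CT}, and the use of independent batches to build them comes from Gross \cite{Gross}. A related reweighting problem arises in kernel quadrature with positive weights \cite{Hay}.

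\section{Preliminaries and notations}\label{sec:prelim}

The sample $(x_i,y_i)_{i\le m}$ is i.i.d.\ from a distribution $\p$ on $\X\times\{-1,1\}$. We always take $m\ge3$ and $\delta\in(0,1)$, and we write
\[
L=\ln(m/\delta).
\]
The letter $C$ denotes absolute constants that may change from line to line. All maps are measurable and all Hilbert spaces are separable.

\subsection{Kernels and Random Features}

A feature map is a real function $\phi(\omega;x)$ together with a probability distribution $\nu$ of $\omega$. Its kernel is $k(x,x')=\E_\omega\phi(\omega;x)\phi(\omega;x')$. Its RKHS $\F$ consists of the functions $f=\E_\omega h(\omega)\phi(\omega;\cdot)$, and $\|f\|_\F$ is the least $L^2(\nu)$ norm of such an $h$. For $\omega_1,\dots,\omega_N$ drawn from $\nu$ independently of each other and of the sample, set
\[
\phi_N(x)=N^{-1/2}\big(\phi(\omega_l;x)\big)_{l\le N}.
\]
The Gaussian Fourier features of bandwidth $\gamma$ on $\R^d$ are instead
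\[
\phi_N(x)=N^{-1/2}\big(\cos(\omega_l\cdot x),\,\sin(\omega_l\cdot x)\big)_{l\le N},\qquad \omega_l\sim\mathcal N(0,\gamma^{-2}I).
\]

Let $\Sigma=\E_\omega\,\phi(\omega;\cdot)\otimes\phi(\omega;\cdot)$ be the integral operator of $k$ on $L^2(\p_\X)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $\mu>0$, the degrees of freedom and the maximal leverage score are
\[
D(\mu)=\tr\Sigma(\Sigma+\mu)^{-1},\qquad
F(\mu)=1\vee\sup_\omega\|(\Sigma+\mu)^{-1/2}\phi(\omega;\cdot)\|^2_{L^2(\p_\X)}.
\]

\subsection{Formulation of Support Vector Machine}

Put $\eta(x)=\E[y\mid x]$, and let $f^*=\sgn\eta$ be the Bayes classifier. The excess classification risk is
\[
\Ex(f)=\p(yf(x)\le0)-\p(yf^*(x)\le0).
\]
We call a labeled point \emph{clean} if $y=f^*(x)$ and \emph{noisy} otherwise.

Let $\ell(u)=\max(0,1-u)$. Given a map $\psi$ from $\X$ into a Hilbert space, write $f_w=\ip w{\psi(\cdot)}$. The SVM with parameter $\lambda>0$ returns $f_{\hat w}$, where $\hat w$ minimizes
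\begin{equation}\label{eq:svm}
\frac1m\sum_{i=1}^m\ell(y_if_w(x_i))+\frac\lambda2\|w\|^2 .
\end{equation}
The choice $\psi(x)=k(x,\cdot)$ gives KSVM. The choice $\psi=\phi_N$ gives RFSVM, whose output we denote by $f_{N,m,\lambda}$. This is the estimator studied in \cite{SGT}.

\section{Main Results}\label{sec:main}

All our upper bounds use Massart's condition.

\begin{assumption}\label{as:massart}
For some $V\ge2$, we have $|\eta(x)|\ge2/V$ almost surely.
\end{assumption}

The realizable case is described by the next assumption.

\begin{assumption}\label{as:real}
We have $|\phi|\le1$, and $f^*$ agrees almost surely with an element of $\F$ of norm at most $R$.
\end{assumption}

This forces $R\ge1$. Any other uniform bound on $\phi$ reduces to this one by scaling. Boundedness is also used in \cite{SGT}, whose entropy estimate relies on $\|\phi_N(x)\|\le1$.

\begin{definition}
The feature map is \emph{optimized} if, for some $\mu_0>0$,
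\[
\sup_\omega\|(\Sigma+\mu)^{-1/2}\phi(\omega;\cdot)\|^2\le D(\mu)\qquad\text{for all }\mu\le\mu_0.
\]
The spectrum has \emph{polynomial decay} if $\lambda_i\le c_1i^{-c}$ with $c>1$. It has \emph{sub-exponential decay} if $\lambda_i\le c_3\exp(-c_4i^{1/d})$ with $c_4>0$ and $d\ge1$.
\end{definition}

Our first theorem applies to every bounded feature map, optimized or not.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:massart} and~\ref{as:real} hold. Fix $\mu>0$ and
\[
N\ge10F(\mu)\ln\frac{8F(\mu)}\delta,\qquad
\lambda\ge\lambda_*:=\frac{\sqrt{L\,(D(L/m)+L)}}m .
\]
Then, with probability at least $1-10\delta$,
\[
\Ex(f_{N,m,\lambda})\le CV\big(R\sqrt\mu+(R^2+V^2)\lambda\big).
\]
KSVM satisfies the same bound without the term $R\sqrt\mu$.

In particular, suppose that $\phi$ is optimized and $L/m\le1\wedge\mu_0$. Then $\Ex(f_{N,m,\lambda})\le CV(R^2+V^2)\lambda$ with the same probability for the following choices, where $C'$ depends only on the decay parameters:
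\begin{align*}
&\text{polynomial decay:}&\lambda&=C'(L/m)^{1-\frac1{2c}},&N&\ge C'L\,(m/L)^{\frac{2c-1}{c^2}};\\
&\text{sub-exponential decay:}&\lambda&=C'L^{\frac{d+1}2}/m,&N&\ge C'\ln^d(m)\big(\ln\ln m+\ln\tfrac1\delta\big).
\end{align*}
\end{theorem}

For every $c>1$,
\[
1-\frac1{2c}>\frac c{c+1}>\frac c{c+2}\qquad\text{and}\qquad\frac{2c-1}{c^2}<1.
\]
Thus the rate improves on the earlier ones and is reached with $N\ll m$. For $c=2$ the three exponents are $3/4$, $2/3$ and $1/2$. For a target accuracy $\ep$, we use $\tilde O(\ep^{-2/c})$ features, as in \cite{SGT}, but $\tilde O(\ep^{-2c/(2c-1)})$ samples instead of $\tilde O(\ep^{-(c+2)/c})$. In the sub-exponential case, their factor $\ln^{d+2}m$ becomes $\ln^{(d+1)/2}m$.

Every feature map bounded by one has $F(\mu)\le1\vee\mu^{-1}$. So the same number of samples suffices with $\tilde O(\ep^{-2})$ general features. Boundedness is also compatible with small leverage. Let $p$ be the leverage score at level $\mu$, normalized to be a density with respect to $\nu$, as in \cite{Bach}. The map $\phi/\sqrt{(1+p)/2}$ with distribution $\frac{1+p}2\nu$ has the same kernel, is bounded by $\sqrt2$, and has leverage at most $2D(\mu)$.

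The next theorem shows that none of these exponents can be improved for RFSVM.

\begin{theorem}\label{thm:lower}
For every $c>1$ there are positive constants $c_1,R,m_0,\kappa$ with the following property. For all $m\ge m_0$ and $N\ge1$, there are a finitely supported distribution and an optimized feature map that satisfy Assumption~\ref{as:massart} with $V=4$, Assumption~\ref{as:real}, and $\lambda_i\le c_1i^{-c}$, and for which
\[
\inf_{\lambda>0}\Ex(f_{N,m,\lambda})\ge\kappa\big(m^{-1+\frac1{2c}}+N^{-c/2}\big)
\]
with probability at least $1/2$. The feature map is optimized at every $\mu>0$.

If the feature map is not required to be optimized, the statement holds with $N^{-1/2}$ in place of $N^{-c/2}$. For KSVM it holds with right side $\kappa m^{-1+1/(2c)}$.
\end{theorem}

These are bounds on the classification error itself, and they apply even when $\lambda$ is tuned on the data. They are worst-case bounds, so the examples depend on $m$ and $N$. The example for $N^{-1/2}$ has a kernel of rank at most three. Hence no spectral assumption can stand in for optimized features. That random label noise can mislead a convex surrogate is known from Long and Servedio \cite{LS}, and our examples measure this effect when $f^*\in\F$.

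We turn to the unrealizable case. Here the structure of Fourier features lets us dispense with optimized sampling.

\begin{assumption}\label{as:sep}
The set $\X$ lies in the ball of radius $\rho$ about the origin of $\R^d$. There are sets $A_+$ and $A_-$ at distance at least $\tau>0$, whose union has probability one, such that $f^*=\pm1$ on $A_\pm$.
\end{assumption}

\begin{theorem}\label{thm:sep}
Let Assumptions~\ref{as:massart} and~\ref{as:sep} hold. Set
\[
\gamma=\frac{\tau}{2\sqrt{\ln m}\,(\sqrt d+\sqrt{2\ln m})},\quad
M=\Big(\frac{\rho+\tau}\gamma\Big)^d,\quad
N=\Big\lceil60M\ln\frac{48M}\delta\Big\rceil,\quad\lambda=\frac Lm .
\]
With probability at least $1-9\delta$, RFSVM with Gaussian Fourier features of bandwidth $\gamma$ satisfies
\[
\Ex(f_{N,m,\lambda})\le CV^3\,\frac{ML}m .
\]
\end{theorem}

Since $M=O(\ln^dm)$, this lowers both logarithmic exponents in Theorem 2 of \cite{SGT} by $d$. It also removes their hypotheses of optimized features and bounded density. The proof uses a bandwidth smaller than the scale at which $f^*$ is smoothed, so that the sampled frequencies are spread almost evenly over the relevant range. Avron et al.\ \cite{Avron} observed that leverage scores of the Gaussian kernel are nearly flat on such a range. Ming and Yu \cite{MY} prove related approximation results for uniform frequencies on growing windows.

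Finally, the obstacles in Theorem~\ref{thm:lower} come from minimizing the hinge loss on noisy labels, and a preprocessing step removes them. Write $\bar f$ for $f$ clipped to $[-1,1]$, and consider the following procedure.
\begin{enumerate}
\item Compute $W=K(K+tI)^{-1}$, where $K=(k(x_i,x_j))_{i,j}$ and $t=V^2(2R+\sqrt{8L})^2$.
\item For each $j$, let $f_j$ minimize $\sum_i|W_{ji}|\,\ell(y_if(x_i))$ over $\|f\|_\F\le R$.
\item Set $\tilde y_j=\sgn\sum_iW_{ji}\bar f_j(x_i)$, breaking ties arbitrarily.
\item Train RFSVM on $(x_j,\tilde y_j)_{j\le m}$ with $\lambda=L/m$, and call the output $\tilde f$.
\end{enumerate}

\begin{theorem}\label{thm:relabel}
Let Assumptions~\ref{as:massart} and~\ref{as:real} hold, and let $N\ge54R^2L$. With probability at least $1-5\delta$,
\[
\Ex(\tilde f)\le C\,\frac{V^2R^2(R^2+L)}m .
\]
\end{theorem}

No method beats order $1/m$ on this class, so the dependence on $m$ is optimal up to one logarithm. The procedure solves $m$ convex programs with the full kernel matrix. Its running time is polynomial, but its saving over KSVM is only in prediction time. Margin bounds give a similar rate for minimizers of the empirical margin error, which is a nonconvex objective. Rescaling the data before an $\ell^1$ fit under Massart noise was used in finite dimension by Diakonikolas, Park and Tzamos \cite{DPT}. That few random coordinates preserve a margin is classical \cite{BBV}.

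\section{Conclusion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} identify, up to logarithms, how many samples and features RFSVM needs in the realizable case with polynomial decay. Optimized sampling changes the number of features and leaves the number of samples unchanged. It can be avoided for separated classes, or by relabeling. We have not determined the optimal logarithmic factors, and Theorem~\ref{thm:sep} still depends exponentially on $d$. It is also open whether the relabeling can be carried out at the cost of training a single RFSVM.

\appendix

\section{Standard Tools}

Besides symmetrization, contraction and the bounded differences inequality, we use the following four results. The first three are in \cite{BLM}.

\begin{enumerate}
\item[(T1)] \emph{Bernstein.} If $X_i$ are independent and centered, with $|X_i|\le b$ and total variance at most $v$, then $\p(|\sum X_i|>u)\le2\exp(-u^2/(2v+2bu/3))$. A sum $Z$ of independent variables in $[0,b]$ satisfies $Z\le2\E Z+2b\ln(1/\delta)$ with probability $1-\delta$.

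\item[(T2)] \emph{Talagrand--Bousquet.} Let $X_i$ be i.i.d.\ centered vectors in a Hilbert space, with $\|X_i\|\le1$ and $\sum\E\ip u{X_i}^2\le v$ for all unit vectors $u$. Then $Z=\|\sum X_i\|$ satisfies $Z\le2\E Z+\sqrt{2v\ln(1/\delta)}+2\ln(1/\delta)$ with probability $1-\delta$.

\item[(T3)] \emph{Self-bounding functions.} Let $Z\ge0$ be a function of independent variables, and let $Z_l$ be a function of all but the $l$th. If $0\le Z-Z_l\le1$ and $\sum_l(Z-Z_l)\le Z$, then $Z\le2\E Z+2\ln(1/\delta)$ with probability $1-\delta$.

\item[(T4)] \emph{Operator Bernstein} \cite[Theorem 7.7.1]{Tropp}. Let $X_i\preceq bI$ be independent, centered and self-adjoint, with $\sum\E X_i^2\preceq U$. For $u\ge\|U\|^{1/2}+b/3$,
\[
\p\Big(\lambda_{\max}\big(\textstyle\sum X_i\big)>u\Big)\le\dfrac{4\tr U}{\|U\|}\exp\Big(-\dfrac{u^2/2}{\|U\|+bu/3}\Big).
\]
For trace class $U$, this extends to Hilbert spaces by finite-dimensional compression.
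\end{enumerate}

The first lemma is a version of Proposition 1 of Bach \cite{Bach}.

\begin{lemma}\label{lem:op}
Let $z_1,\dots,z_n$ be i.i.d.\ copies of a bounded vector $z$ in a real or complex Hilbert space. Put $S=\E z\otimes z$ and $\hat S=\frac1n\sum z_l\otimes z_l$. Suppose that $\|(S+\mu)^{-1/2}z\|^2\le F$ with $F\ge1$, and that $n\ge10F\ln(8F/\delta)$. Then, with probability $1-\delta$,
\[
\hat S+\mu\succeq\tfrac12(S+\mu).
\]
On this event, if $|\ip fh|^2\le R^2\ip h{Sh}$ for all $h$, there is a coefficient vector $b$ with
\[
\Big\|f-n^{-1/2}\sum_lb_lz_l\Big\|^2+\mu\|b\|^2\le2\mu R^2 .
\]
\end{lemma}

\begin{proof}
The first claim is trivial if $\|S\|\le\mu$. Otherwise $T=S(S+\mu)^{-1}$ has $\|T\|\ge1/2$ and $\tr T\le F$. Let $\tilde z_l=(S+\mu)^{-1/2}z_l$. Apply (T4) to $X_l=T-\tilde z_l\otimes\tilde z_l$, with $b=1$, $U=nFT$ and $u=n/2$. The failure probability is at most $8Fe^{-n/(10F)}\le\delta$.

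In the second claim, the minimum of the left side over $b$ is $\mu\ip f{(\hat S+\mu)^{-1}f}$. This is at most $2\mu\ip f{(S+\mu)^{-1}f}\le2\mu R^2$.
\end{proof}

The second lemma is the PAC-Bayesian margin bound \cite{McA}, applied to the clean points only.

\begin{lemma}\label{lem:margin}
Let Assumption~\ref{as:massart} hold and let $\|\psi\|\le1$. With probability $1-\delta$, every $w$ satisfies
\[
\Ex(f_w)\le\frac4m\Big(\#\{i\text{ clean}:y_if_w(x_i)\le\tfrac12\}+4L\|w\|^2+L\Big).
\]
\end{lemma}

\begin{proof}
Let $P(f)=\p(y=f^*(x),\ yf(x)\le0)$, and let $n(f)$ count the sample points in this event. Then $\Ex(f)\le P(f)$. With $a=1-e^{-1}$, every fixed $f$ satisfies $\E\exp(amP(f)-n(f))\le1$. Integrate over a prior $\Pi$, and use Markov's inequality and the variational formula for relative entropy. With probability $1-\delta$, all distributions $Q$ satisfy
\[
am\,\E_QP(f)\le\E_Qn(f)+\mathrm{KL}(Q\|\Pi)+\ln(1/\delta).
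\]
Let $Q_w$ be the law of $f_w+s\sum_lZ_l\psi_l$, where $\psi_l$ are the coordinates of $\psi$ in an orthonormal basis, $Z_l$ are independent standard normal variables, and $s^{-2}=8\ln m$. Take $\Pi=Q_0$, so that $\mathrm{KL}(Q_w\|\Pi)\le4\|w\|^2\ln m$.

At each $x$ the perturbation is centered normal with variance at most $s^2$. Hence $\E_{Q_w}P(f)\ge P(f_w)/2$. Also, a point with $y_if_w(x_i)>1/2$ contributes at most $e^{-1/(8s^2)}=1/m$ to $\E_{Q_w}n(f)$. We conclude using $2/a\le4$ and $1+\ln(1/\delta)\le L$.
\end{proof}

\section{A Dual Certificate for SVM}

In this section Assumption~\ref{as:massart} holds, and $\psi$ is a fixed map with $\|\psi\|\le1$. Write $\psi_i=\psi(x_i)$, $S=\E\psi\otimes\psi$ and $D_\psi(\mu)=\tr S(S+\mu)^{-1}$. The next lemma is the source of the improved rate.

\begin{lemma}\label{lem:cert}
With probability $1-6\delta$ there are weights $\alpha_i$, equal to $1$ on noisy points and lying in $[0,1-1/V]$ on clean points, such that
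\[
\Big\|\sum_i\alpha_iy_i\psi_i\Big\|\le CV\sqrt{L\,(D_\psi(L/m)+L)} .
\]
\end{lemma}

\begin{proof}
\emph{Weights that cancel in expectation.} Let $q(x)=(1-|\eta(x)|)/2$ be the probability of a noisy label at $x$. Put $a_i=1$ on noisy points and $a_i=q(x_i)/(1-q(x_i))$ on clean points. Let $a_i^+=a_i\mathbf 1\{i\text{ clean}\}$. Then $a_i^+\le1-2/V$, and
\[
\E[a_iy_i\mid x_i]=0,\qquad\E[a_i^2\mid x_i]\le2q(x_i),\qquad\E[a_i^+\mid x_i]=q(x_i).
\]

\emph{The correction.} Split the indices into sets $A$ and $B$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Both sizes lie in $[m/3,2m/3]$. Each half will cancel the fluctuation of the other. Set $t=17V^2L$ and
\[
\xi_A=\sum_{i\in A}a_iy_i\psi_i,\qquad
T_B=tI+\sum_{j\in B}a_j^+\psi_j\otimes\psi_j,\qquad v_B=T_B^{-1}\xi_A .
\]
For $j\in B$ define
\[
\alpha_j=a_j-a_j^+y_j\ip{\psi_j}{v_B}.
\]
Make the same definitions with $A$ and $B$ exchanged. We have $\sum_{j\in B}\alpha_jy_j\psi_j=\xi_B-\xi_A+tv_B$. Adding the identity for $A$ gives
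\begin{equation}\label{eq:res}
\sum_i\alpha_iy_i\psi_i=tv_A+tv_B.
\end{equation}
By symmetry it suffices to treat $v_B$, with failure probability $3\delta$.

\emph{Variance bound.} Let $Q=\E[q(x)\,\psi(x)\otimes\psi(x)]\preceq S$. With probability $1-\delta$,
\begin{equation}\label{eq:TB}
T_B\succeq\tfrac12(|B|Q+t)\succeq\tfrac16(mQ+t).
\end{equation}
This is trivial if $|B|\le t$. Otherwise it follows from Lemma~\ref{lem:op} with $z_j=(a_j^+)^{1/2}\psi_j$, $\mu=t/|B|$ and $F=|B|/t$.

Condition on the points in $B$, and assume \eqref{eq:TB}. Then $tv_B$ is the sum of the i.i.d.\ centered vectors $X_i=ta_iy_iT_B^{-1}\psi_i$, $i\in A$, each of norm at most one. Moreover,
\begin{equation}\label{eq:cov}
\sum_{i\in A}\E X_i\otimes X_i\preceq\tfrac43t^2\,T_B^{-1}(mQ)T_B^{-1}\preceq8t^2T_B^{-1}\preceq8tI .
\end{equation}

\emph{Feasibility.} By (T1) and \eqref{eq:cov}, each $j\in B$ satisfies
\[
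\p\big(|\ip{\psi_j}{tv_B}|>t/V\big)\le2\exp\Big(-\frac{t^2/V^2}{16t+2t/(3V)}\Big)\le2e^{-t/(17V^2)}=\frac{2\delta}m.
\]
We take the union over all $j\in A\cup B$. This costs $2\delta$ in total, which we count as $\delta$ for each half. Outside this event, every clean weight lies between $0$ and $(1-2/V)(1+1/V)\le1-1/V$. The noisy weights equal one by construction.

\emph{Size of the residual.} Take the trace of the first inequality in \eqref{eq:cov}. Using $T_B^{-2}\preceq t^{-1}T_B^{-1}$ and \eqref{eq:TB},
\[
\E\|tv_B\|^2\le\tfrac43t\tr(T_B^{-1}mQ)\le8t\tr\big(mQ(mQ+t)^{-1}\big)\le8tD_\psi(L/m).
\]
By (T2), with probability $1-\delta$,
\[
\|tv_B\|\le2\sqrt{8tD_\psi(L/m)}+4\sqrt{tL}+2L.
\]
Together with \eqref{eq:res}, this proves the lemma.
\end{proof}

The certificate gives an oracle inequality, which does not require realizability.

\begin{lemma}\label{lem:oracle}
Fix $w_0$ and $\lambda\ge L/m$, and let $\ep_0=\E|f_{w_0}(x)-f^*(x)|$. With probability $1-8\delta$, the minimizer of \eqref{eq:svm} satisfies
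\[
\Ex(f_{\hat w})\le CV\Big(\ep_0+\lambda(1+\|w_0\|^2)+\frac{V^2L\,(D_\psi(L/m)+L)}{\lambda m^2}\Big).
\]
\end{lemma}

\begin{proof}
Take the weights of Lemma~\ref{lem:cert}, and put
\[
r=\sum_i\alpha_iy_i\psi_i,\qquad E_0=\sum_i|f_{w_0}(x_i)-f^*(x_i)|,\qquad H=\sum_{i\text{ clean}}\ell(y_if_{\hat w}(x_i)).
\]
For $\alpha\in[0,1]$ we have $\ell(u)\ge\alpha(1-u)+(1-\alpha)\ell(u)$. Also, $\ell(y_if^*(x_i))=\alpha_i(1-y_if^*(x_i))$ at both clean and noisy points. Therefore
\begin{align*}
\sum_i\big[\ell(y_if_{\hat w}(x_i))-\ell(y_if^*(x_i))\big]
&\ge\frac HV+\sum_i\alpha_iy_i\big(f^*(x_i)-f_{\hat w}(x_i)\big)\\
&\ge\frac HV-E_0+\ip r{w_0-\hat w}.
\end{align*}
By optimality of $\hat w$, the left side is at most $E_0+\frac{m\lambda}2(\|w_0\|^2-\|\hat w\|^2)$. Apply $|\ip rw|\le\frac{m\lambda}4\|w\|^2+\frac{\|r\|^2}{m\lambda}$ to $w_0$ and to $\hat w$. This gives
\[
\frac HV+\frac{m\lambda}4\|\hat w\|^2\le2E_0+m\lambda\|w_0\|^2+\frac{2\|r\|^2}{m\lambda}=:\Gamma .
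\]
The count in Lemma~\ref{lem:margin} is at most $2H\le2V\Gamma$, and $4L\|\hat w\|^2\le16\Gamma$. Hence $m\,\Ex(f_{\hat w})\le C(V\Gamma+L)$. Finally, (T1) gives $E_0\le2m\ep_0+2(1+\|w_0\|)L$ with probability $1-\delta$. Insert this and the bound on $\|r\|$, and use $L\le m\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

For KSVM, apply Lemma~\ref{lem:oracle} with $\psi(x)=k(x,\cdot)$ and $f_{w_0}=f^*$. In this case $D_\psi=D$.

For RFSVM, take $\psi=\phi_N$ and $z_l=\phi(\omega_l;\cdot)\in L^2(\p_\X)$. Assumption~\ref{as:real} and Cauchy--Schwarz give $\ip{f^*}h^2\le R^2\ip h{\Sigma h}$ for all $h$. By Lemma~\ref{lem:op}, with probability $1-\delta$ there is $w_0$, independent of the sample, with $\|w_0\|^2\le2R^2$ and $\ep_0\le R\sqrt{2\mu}$.

Next we bound $Z=D_\psi(u)$ for $u=L/m$. Put $\zeta_l=z_l/\sqrt N$ and $A=\sum_l\zeta_l\otimes\zeta_l$. The operators $A$ and $\E_x\,\phi_N\otimes\phi_N$ have the same nonzero eigenvalues, so $Z=\tr A(A+u)^{-1}$. This function of $A$ is concave, hence $\E Z\le D(u)$. Define $A_l$ and $Z_l$ by omitting the $l$th term. The Sherman--Morrison formula gives
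\[
0\le Z-Z_l=\frac{u\ip{\zeta_l}{(A_l+u)^{-2}\zeta_l}}{1+\ip{\zeta_l}{(A_l+u)^{-1}\zeta_l}}\le\ip{\zeta_l}{(A+u)^{-1}\zeta_l}\le1.
\]
The numbers $\ip{\zeta_l}{(A+u)^{-1}\zeta_l}$ sum to $Z$. By (T3), $Z\le2D(u)+2L$ with probability $1-\delta$.

Now condition on the features and apply Lemma~\ref{lem:oracle}. This is allowed because $\lambda\ge\lambda_*\ge L/m$. The last term in its parenthesis is at most $3V^2\lambda_*^2/\lambda\le3V^2\lambda$. Since $R\ge1$, the general bound follows.

For the two special cases, use $D(\mu)\le\sum_i\min(1,\lambda_i/\mu)$ for $\mu\le1$. Under polynomial decay this is $O(\mu^{-1/c})$. Since $1\le L\le m$, we get $\lambda_*=O((L/m)^{1-1/(2c)})$, and we take $\mu=(L/m)^{2-1/c}$. Under sub-exponential decay the sum is $O(\ln^d(e/\mu))$. Then $\lambda_*=O(L^{(d+1)/2}/m)$, and we take $\mu=m^{-2}$. In both cases $\mu\le\mu_0$, so $F(\mu)\le1\vee D(\mu)$ and the stated $N$ suffices. \qed

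\section{Proof of Theorem~\ref{thm:lower}}

The examples live in $\R^{n+2}$, with orthonormal basis $e_0,e',e_1,\dots,e_n$. We write the coordinates of a vector $u$ as $u_0,u',u_1,\dots,u_n$. Every label is flipped with probability $1/4$, so $\Ex(f)\ge\frac12\p(f(x)f^*(x)\le0)$. The features are $\phi(\omega;x)=\ip\omega x$. They will be bounded by $4$. Dividing them by $4$ only rescales $\lambda$, $R$ and $c_1$, and preserves the property of being optimized.

Let $\Gamma=\E xx^\top$. If $\E\omega\omega^\top=I$, then $\Sigma$ and $\Gamma$ have the same nonzero eigenvalues, $\|\ip w\cdot\|_\F\le\|w\|$, and the leverage score of $\omega$ is $\omega^\top\Gamma(\Gamma+\mu)^{-1}\omega$.

We use the following \emph{standard construction}. Suppose that $U$ is an invariant subspace of $\Gamma$ and that $\Gamma$ is scalar on $U^\perp$. Let $\omega_U$ have independent random signs as its coordinates in an orthonormal eigenbasis of $\Gamma|_U$. Let $\omega_\perp\in U^\perp$ be independent of $\omega_U$, with identity second moment on $U^\perp$ and $\|\omega_\perp\|^2=\dim U^\perp$. Then $\omega=\omega_U+\omega_\perp$ has $\E\omega\omega^\top=I$, and its leverage score equals $D(\mu)$ for every $\omega$ and $\mu$. So the feature map is optimized.

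Put $N_*=m^{(2c-1)/c^2}$. Then $N_*^{-c/2}=m^{-1+1/(2c)}$, and the exponent of $N_*$ lies strictly between $1/c$ and $1$.

\subsection{The term $m^{-1+1/(2c)}$, for $N\ge N_*$ and for KSVM}\label{ss:A}

\emph{The distribution.} Choose an even $n\in[m^{1/c}/2,m^{1/c}]$. Set $\theta=1/200$, $p=\theta\sqrt n/m$ and $\bar e=n^{-1/2}\sum_{j=1}^ne_j$. Give mass $1/m$ to each point $e_0+e_j$, $1\le j\le n$. Give mass $p$ to each of
\[
x_+=e_0+\bar e,\qquad x_-=e_0+e',
\]
and put the remaining mass at $e_0$. Let $f^*(x)=\ip{e_0-2e'}x$. It equals $-1$ at $x_-$ and $1$ at the other points.

Take $U=\operatorname{span}(e_0,e',\bar e)$. Then $\Gamma=I/m$ on $U^\perp$ and $\|\Gamma\|\le2$, so $\lambda_i\le2\cdot3^ci^{-c}$. In the standard construction, let $\omega_\perp$ be $\sqrt{(n-1)/n}$ times a uniformly random vector of $n$ signs with sum zero. Then $|\phi|\le\sqrt6+1\le4$.

\emph{The good event.} Let $G=N^{-1}\sum_l\omega_l\omega_l^\top$, or $G=I$ for KSVM. For large $m$, the following all hold with probability at least $1/2$.
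\begin{enumerate}
\item[(i)] Each of $x_\pm$ occurs at most $2\theta\sqrt n$ times.
\item[(ii)] The numbers $m_j$ of occurrences of $e_0+e_j$ satisfy $\sum_jm_j^2\le20n$.
\item[(iii)] At $e_0$ there are at least $m/5$ negative labels, and at least $m/5$ more positive labels than negative ones.
\item[(iv)] At least $n/10$ indices $j$ are \emph{bad}, meaning that $e_0+e_j$ occurs, and only with label $-1$.
\item[(v)] $\|G-I\|\le\theta/12$.
\end{enumerate}
Indeed, (ii) has probability at least $0.9$ because $\E m_j^2\le2$. The other events have probability tending to one. For (i) and (iii) this follows from Chebyshev's inequality. For (iv), an index is bad with probability
\[
(1-\tfrac3{4m})^m-(1-\tfrac1m)^m\to e^{-3/4}-e^{-1}>0.104.
\]
Two given indices are both bad with probability $(1-\frac3{2m})^m-2(1-\frac7{4m})^m+(1-\frac2m)^m$, which tends to the square of that limit. So Chebyshev's inequality applies again. For (v), apply (T4) to $\pm(\omega_l\omega_l^\top-I)$, using $\|\omega\|^2=n+2$ and $N_*/(n\ln n)\to\infty$.

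\emph{Optimality conditions.} Work on this event and fix any $\lambda>0$. The solution $\hat f$ satisfies
\[
m\lambda\hat f(x)=\ip ux,\qquad u=Gb,\qquad b=\sum_i\alpha_iy_ix_i .
\]
Here $\alpha_i\in[0,1]$, with $\alpha_i=1$ if $y_i\hat f(x_i)<1$ and $\alpha_i=0$ if $y_i\hat f(x_i)>1$. Let $s_j$ be the sum of $\alpha_iy_i$ over the occurrences of $e_0+e_j$. By (i) and (ii),
\[
|b'|\le2\theta\sqrt n,\qquad|b_j-s_j|\le2\theta\quad(1\le j\le n),\qquad\|b\|\le|b_0|+5\sqrt n.
\]

Suppose that $\hat ff^*>0$ at $e_0$, at $x_-$, and at all but at most $n/20$ of the points $e_0+e_j$. We show that $\hat f(x_+)<0$.

Put $\Delta=\|u-b\|$. The signs at $e_0$ and $x_-$ give $0<u_0<-u'\le2\theta\sqrt n+\Delta$. Hence $|b_0|\le2\theta\sqrt n+2\Delta$. By (v), $\Delta\le\frac\theta{12}(6\sqrt n+2\Delta)$. It follows that
\[
\Delta\le\theta\sqrt n,\qquad u_0\le3\theta\sqrt n,\qquad|b_0|\le\sqrt n .
\]
If $\hat f(e_0)\ne1$, then by (iii) the occurrences of $e_0$ contribute at least $m/5$ in absolute value to $b_0=\sum_i\alpha_iy_i$. The other points contribute at most $21n=o(m)$, which contradicts $|b_0|\le\sqrt n$. Thus $\hat f(e_0)=1$, and $\hat f(e_0+e_j)=1+u_j/u_0$.

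If $u_j>0$, the positive labels at $e_0+e_j$ have $\alpha_i=0$, so $s_j\le0$. Consequently, every $j\ge1$ satisfies $u_j\le2\theta+|u_j-b_j|$. At least $n/20$ bad indices have $\hat f(e_0+e_j)>0$. For these, $s_j\le-1$, and so $u_j\le-1+2\theta+|u_j-b_j|$. Summing over $j$,
\[
m\lambda\hat f(x_+)=u_0+\frac1{\sqrt n}\sum_{j=1}^nu_j\le\Big(6\theta-\frac1{20}\Big)\sqrt n<0 .
\]
In every case, therefore, the misclassified mass is at least $p$. Hence $\Ex(\hat f)\ge p/2\ge\frac\theta4m^{-1+1/(2c)}$ for all $\lambda$.

\subsection{The terms $N^{-c/2}$ and $N^{-1/2}$}

\emph{The distribution.} Now let $\theta=10^{-4}$ and $0<p\le s\le s_0$, where $s_0$ is a sufficiently small absolute constant. Give mass $(1-p)/(2n)$ to each of the $2n$ \emph{bulk} points $e_0\pm se_j$. Give mass $p$ to $x_-=e_0+\theta e'$. Let $f^*(x)=\ip{e_0-2e'/\theta}x$, which equals $1$ on the bulk and $-1$ at $x_-$.

The map $\phi_N$ is linear. Denote the images of the basis vectors by $g_0,g',g_1,\dots,g_n\in\R^N$, and put $T(\beta)=\frac sn\sum_{j=1}^n|\ip\beta{g_j}|$.

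\begin{lemma}\label{lem:lower}
Suppose the following.
\begin{enumerate}
\item[(a)] $\frac12\le\|g_0\|\le2$, $\|g'\|\le2$, and $\|g_j\|=1$ for $j\ge1$.
\item[(b)] $\frac p4|\ip\beta{g'}|\le T(\beta)\le2p\|\beta\|$ for all $\beta\in\R^N$.
\item[(c)] The empirical frequency of $x_-$ is at most $10p$. That of each labeled bulk point is within a factor $1\pm s_0$ of its probability.
\end{enumerate}
Then $f_{N,m,\lambda}(x_-)>0$, and hence $\Ex(f_{N,m,\lambda})\ge p/2$, for every $\lambda>0$.
\end{lemma}

\begin{proof}
Let $\hat\beta$ be the solution, and put $w_0=\ip{\hat\beta}{g_0}$ and $w'=\ip{\hat\beta}{g'}$. We must show that $w_0+\theta w'>0$.

\emph{Case $\lambda\le1/40$.} By (c), the contribution of a bulk point $x$ to the empirical risk is a convex function of $f(x)$ with its minimum at $1$. Its slopes have absolute values in $[\frac1{10n},\frac1{2n}]$. Let $X(\beta)$ be the total excess of these contributions over their minima. Since $|a+b|+|a-b|=2\max(|a|,|b|)$,
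\[
X(\hat\beta)\ge\tfrac15\max\big(|w_0-1|,\,T(\hat\beta)\big).
\]
The competitor $\beta_0=g_0/\|g_0\|^2$ has norm at most $2$ and $X(\beta_0)\le T(\beta_0)\le4p$. Its loss at $x_-$ is at most $3$ for either label. Thus
\[
X(\hat\beta)+\tfrac\lambda2\|\hat\beta\|^2\le34p+2\lambda .
\]
This gives $|w_0-1|\le170p+\frac14\le\frac12$. It also gives $\frac p{20}|w'|+\frac\lambda8|w'|^2\le34p+2\lambda$, which forces $|w'|\le680$. So $w_0+\theta w'>0$.

\emph{Case $\lambda>1/40$.} Let $v=\frac1m\sum_iy_i\phi_N(x_i)$. By (a) and (c), $\|v-g_0/2\|\le Cs_0$, and so $\|v\|\ge1/5$. Also $\|\phi_N(x_i)\|\le3$.

If $\|\hat\beta\|<1/3$, all margins are below one, and hence $\hat\beta=v/\lambda$. If $\|\hat\beta\|\ge1/3$, comparison with $\beta=0$ and the inequality $\ell(u)\ge1-u$ give $\ip{\hat\beta}v\ge\frac\lambda2\|\hat\beta\|^2$. Either way, $\hat\beta\neq0$ and $\ip{\hat\beta}v\ge\|\hat\beta\|/240$. For small $s_0$ this implies $w_0\ge\|\hat\beta\|/200>\theta|w'|$.
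\end{proof}

By Markov's inequality and (T1), condition (c) has probability at least $0.9-o(1)$ when $m/(n\ln m)\to\infty$. This is the case in both examples below.

\emph{Optimized features, $N\le N_*$.} Take $n=40000N$, $s=s_0N^{(1-c)/2}$ and $p=s/\sqrt N=s_0N^{-c/2}$. Let $U=\operatorname{span}(e_0,e')$. On $U^\perp$, the operator $\Gamma$ is the scalar $(1-p)s^2/n\le N^{-c}$. Hence $\lambda_i\le c_1i^{-c}$ with $c_1$ depending only on $c$. Use the standard construction, with independent signs for $\omega_\perp$. Then $|\phi|\le2$.

The matrix $\Gamma|_U=\left(\begin{smallmatrix}1&p\theta\\p\theta&p\theta^2\end{smallmatrix}\right)$ has an eigenbasis within angle $Cs_0$ of $(e_0,e')$. So $|\ip\omega{e_0}|\ge1/2$. Since $\|\omega_U\|=\sqrt2$, condition (a) holds.

For (b), write $T(\beta)=\frac pn\sum_j|\ip\beta{\sigma_j}|$, where the $\sigma_j$ are independent and uniform in $\{\pm1\}^N$. Khintchine's inequality gives $\|\beta\|/\sqrt2\le\E|\ip\beta{\sigma_1}|\le\|\beta\|$. Symmetrization and contraction give
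\[
\E\sup_{\|\beta\|\le1}\Big|\frac1n\sum_j|\ip\beta{\sigma_j}|-\E|\ip\beta{\sigma_1}|\Big|\le4\sqrt{N/n}=0.02 .
\]
With probability at least $0.9$ the supremum is at most $0.2$. Then $\frac p2\|\beta\|\le T(\beta)\le2p\|\beta\|$ for all $\beta$, which implies (b). Lemma~\ref{lem:lower} now gives the lower bound $s_0N^{-c/2}/2$ with probability at least $1/2$.

\emph{General features, any $N$.} Take $n=1$ and $p=s=s_0/\sqrt N$. With probability $1-s^2$, let $\omega=\sigma_0e_0+\sigma_1(e'+e_1)$ for independent signs $\sigma_0,\sigma_1$. With probability $s^2$, let $\omega=e_1/s$. Then $|\phi|\le2$, and the kernel has rank at most three.

Let $h=(\sigma_0-2\sigma_1/\theta)/(1-s^2)$ on features of the first kind, and $h=2/(\theta s)$ on those of the second. Then $\E[h\omega]=e_0-2e'/\theta$ and $\E h^2\le C$. So $\|f^*\|_\F\le C$.

With probability at least $1-s_0^2$, no feature of the second kind is drawn. Then $g_0$ and $g'=g_1$ are unit vectors, so (a) and (b) hold. Lemma~\ref{lem:lower} gives the lower bound $s_0N^{-1/2}/2$ with probability at least $1/2$.

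To finish the proof of Theorem~\ref{thm:lower}, use the example that corresponds to the larger of the two terms in the bound. When $m^{-1+1/(2c)}$ is the larger, we have $N\ge N_*$ in both settings, so Section~\ref{ss:A} applies. \qed

\section{Proof of Theorem~\ref{thm:sep}}

The only new ingredient is an approximation result for ordinary Fourier features.

\begin{lemma}\label{lem:fourier}
With the parameters of Theorem~\ref{thm:sep}, with probability $1-\delta$ over the frequencies, there is $w_0\in\R^{2N}$ such that $\|w_0\|^2\le2M$ and $\|f_{w_0}-f^*\|_{L^2(\p_\X)}\le4/m$.
\end{lemma}

\begin{proof}
Put $s=\gamma\sqrt{\ln m}\ge\gamma$, and let $\varphi$ be the density of $\mathcal N(0,s^2I)$. We have $\tau/2=s(\sqrt d+\sqrt{2\ln m})$. By Gaussian concentration, $\varphi$ has mass at most $1/m$ outside the ball of radius $\tau/2$. Let $v$ be the volume of the ball $\mathcal B$ of radius $\rho+\tau$. Then $v\le(2(\rho+\tau))^d\le(\sqrt{2\pi}\gamma)^dM$.

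Let $p$ be the density of the frequencies, so that $(2\pi)^dp(\omega)=(\sqrt{2\pi}\gamma)^de^{-\gamma^2|\omega|^2/2}$. In complex $L^2(\p_\X)$, define
\[
z_\omega(x)=a(\omega)e^{i\omega\cdot x},\qquad a(\omega)^2=\frac{e^{-s^2|\omega|^2}}{(2\pi)^dp(\omega)}\le(\sqrt{2\pi}\gamma)^{-d},
\]
and let $S=\E z_\omega\otimes z_\omega$. These weights are used only in the analysis.

For $h\in L^2(\p_\X)$, set $u_h(t)=\E_x[\varphi(t-x)\overline{h(x)}]$ and
\[
\hat u_h(\omega)=\int u_h(t)e^{i\omega\cdot t}\,dt=e^{-s^2|\omega|^2/2}\,\E_x\big[e^{i\omega\cdot x}\overline{h(x)}\big].
\]
Then $|\ip{z_\omega}h|^2=|\hat u_h(\omega)|^2/((2\pi)^dp(\omega))$. By Plancherel's theorem, $\ip h{Sh}=\|u_h\|_{L^2(\R^d)}^2$.

\emph{Leverage.} Split the integral of $|u_h|$ into $\mathcal B$ and its complement. This gives
\[
|\hat u_h(\omega)|\le\sqrt v\,\|u_h\|_{L^2(\R^d)}+\|h\|/m .
\]
We also have $|\hat u_h(\omega)|\le e^{-s^2|\omega|^2/2}\|h\|$. With $\mu=1/(m^2v)$, the two bounds yield
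\[
|\hat u_h(\omega)|^2\le v\min\big(2,m^2e^{-s^2|\omega|^2}\big)\ip h{(S+\mu)h}.
\]
Taking the supremum over $h$,
\[
\|(S+\mu)^{-1/2}z_\omega\|^2\le M\min\big(2,m^2e^{-s^2|\omega|^2}\big)\exp\Big(\frac{s^2|\omega|^2}{2\ln m}\Big)\le6M .
\]
For the last step, use the first entry of the minimum when $s^2|\omega|^2\le2\ln m$ and the second entry otherwise.

\emph{The target.} Let $g=\pm1$ on the open $\tau/2$-neighborhoods of $A_\pm$, and let $g=0$ elsewhere. These neighborhoods are disjoint and lie in $\mathcal B$. The function $f=g*\varphi$ satisfies $|f-f^*|\le2/m$ almost surely. Moreover,
\[
|\ip fh|^2=\Big|\int gu_h\Big|^2\le v\ip h{Sh}.
\]
Apply Lemma~\ref{lem:op} with $F=6M$. It gives $b\in\mathbb C^N$ with $\|b\|^2\le2v$ and
\[
\Big\|f-N^{-1/2}\sum_lb_lz_{\omega_l}\Big\|\le\sqrt2/m.
\]
The real part of this approximant is a function $f_{w_0}$ with $\|w_0\|^2=\sum_l|b_l|^2a(\omega_l)^2\le2M$.
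\end{proof}

Now condition on the frequencies and apply Lemma~\ref{lem:oracle}, with $\lambda=L/m$ and $D_\psi\le2N$. It gives
\[
\Ex(f_{N,m,\lambda})\le\frac{CV}m\big(ML+V^2(N+L)\big).
\]
If $M\le m$, then $N\le CML$ and Theorem~\ref{thm:sep} follows. If $M>m$, its bound is trivial. \qed

\section{Proof of Theorem~\ref{thm:relabel}}

\emph{Few of the new labels are wrong.} Condition on $x_1,\dots,x_m$. Since $W^2\preceq W\preceq K/t$, each row of $W$ satisfies $\sum_iW_{ji}^2\le1/t$. Put $\sigma_i=y_if^*(x_i)$ and $\Delta_i(f)=|\bar f(x_i)-f^*(x_i)|\in[0,2]$. Then $\E\sigma_i\ge2/V$, and
\[
\ell(y_i\bar f(x_i))-\ell(y_if^*(x_i))=\sigma_i\Delta_i(f).
\]
Clipping does not increase the hinge loss, and $f^*$ is feasible in step 2. Therefore $\sum_i|W_{ji}|\sigma_i\Delta_i(f_j)\le0$, and
\[
\frac2V\sum_i|W_{ji}|\Delta_i(f_j)\le Z_j:=\sup_{\|f\|_\F\le R}\sum_i|W_{ji}|(\E\sigma_i-\sigma_i)\Delta_i(f).
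\]
Symmetrization and contraction give $\E Z_j\le2R/\sqrt t$. Changing $\sigma_i$ changes $Z_j$ by at most $4|W_{ji}|$. By the bounded differences inequality and a union bound, with probability $1-\delta$ all $j$ satisfy
\[
Z_j\le\frac{2R+\sqrt{8L}}{\sqrt t}=\frac1V.
\]

Write $\mathbf f=(f^*(x_i))_i$. On this event, $|\sum_iW_{ji}\bar f_j(x_i)-(W\mathbf f)_j|\le1/2$. So $\tilde y_j\ne f^*(x_j)$ implies $|(\mathbf f-W\mathbf f)_j|\ge1/2$. We can write $\mathbf f=K^{1/2}g$ with $\|g\|\le R$, and then
\[
\|\mathbf f-W\mathbf f\|^2=\|t(K+t)^{-1}K^{1/2}g\|^2\le tR^2/4 .
\]
Hence at most $tR^2$ of the labels $\tilde y_j$ differ from $f^*(x_j)$.

\emph{A competitor with a margin.} Write $f^*=\E_\omega h(\omega)\phi(\omega;\cdot)$ with $\E h^2\le R^2$. Let $h_0=h\mathbf 1\{|h|\le4R^2\}$, so that $\E|h-h_0|\le1/4$. Put $w_0=2N^{-1/2}(h_0(\omega_l))_l$.

By (T1), the average $\frac1N\sum_lh_0(\omega_l)\phi(\omega_l;x_i)$ is within $1/4$ of its mean, except with probability $2\exp(-3N/(160R^2))\le2\delta/m$. So with probability $1-2\delta$,
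\[
1\le f^*(x_i)f_{w_0}(x_i)\le3\qquad\text{for all }i.
\]
By (T1) again, with probability $1-\delta$ we have $\|w_0\|^2\le4(2R^2+32R^4L/N)\le11R^2$.

\emph{Conclusion.} Let $\tilde f=f_{\tilde w}$. The function $f_{w_0}$ has zero loss where $\tilde y_i=f^*(x_i)$, and loss at most $4$ elsewhere. Comparing $\tilde w$ with $w_0$ gives
\[
\sum_i\ell(\tilde y_i\tilde f(x_i))+\frac L2\|\tilde w\|^2\le4tR^2+6LR^2\le5tR^2 .
\]
Thus at most $11tR^2$ indices have $f^*(x_i)\tilde f(x_i)\le1/2$, and $L\|\tilde w\|^2\le10tR^2$. Lemma~\ref{lem:margin}, applied to the original sample with $\psi=\phi_N$, holds for all $w$ at once. It gives $\Ex(\tilde f)\le CtR^2/m$. Since $t\le CV^2(R^2+L)$, the theorem follows. \qed

\end{document}
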